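# Opportunistic Access to Slow Channels with Imperfect Observation: Resonance of Probing Periods and the Loss of the Whittle Index Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user senses one of $N$ Gilbert-Elliott channels per slot and learns only from acknowledgements, which false alarms may suppress. The index analysis of this problem attaches a periodic sensing pattern to each channel separately. We ask whether the periods of different channels interact. We answer this for fixed $N$, when $N-1$ channels switch at rates of order $\eta\to0$ and have distinct false alarm probabilities in $(0,1)$, and the last channel is a memoryless fallback of lower quality. The answer is arithmetic. If all competing probing periods have irrational ratios, the Whittle index policy loses $o(\eta)$ throughput against the optimal policy. If one ratio is rational, it loses $\Theta(\eta)$. In both cases, a closed-form index with a vanishing clock-driven correction loses only $o(\eta)$.**

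***Index Terms*—Restless bandit; Whittle index; imperfect sensing; periodic structure; resonance**

## I. INTRODUCTION

### A. Background

A user who transmits on a mediocre channel must occasionally probe the better ones to see whether they have recovered. Wang, Chen, Yu and Win [1] study this problem with false alarms. They use fixed points of the belief maps to extract periodic structures for a single channel, and they build an index from these structures.

When the index policy runs, several periodic patterns run side by side, and each index ignores the phases of the others. We ask whether this costs anything.

### B. Related Works

Whittle's policy [2] is asymptotically optimal, under a stability condition, when the numbers of arms and plays grow proportionally [3]. For a fixed number of channels, the optimality results in [4]–[6] concern identical channels. For heterogeneous channels with perfect sensing, a thresholded Whittle policy is a 2-approximation, and index policies are not optimal in general [7]. Slowly varying arms are compared with a state-aware oracle in [8].

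For imperfect sensing, Liu, Weber and Zhang [6] prove indexability under a restriction on the discount factor. They also point out an error in the linearization of [1]. We use neither indexability nor the index formulas of [1]. Periodic threshold orbits of a single arm are also studied in [9], [10].

Two ideas below are classical. Square-root spacing of probes comes from inspection theory [11]. Offsetting commensurate cycles is familiar in inventory theory, where the items share storage [12]. We know of no earlier result that ties the performance of an index policy to the rationality of period ratios.

### C. Our Work and Contributions

For slow channels with a fallback, we determine exactly when the Whittle policy loses a vanishing number of packets per coherence time $1/\eta$ (Table I).

**TABLE I. Guarantees for heterogeneous channels, one sensed per slot**

| setting | policy | guarantee |
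|---|---|---|
| perfect sensing [7] | thresholded Whittle | factor 2 |
| Section II, nonresonant | Whittle | loss $o(\eta)$ |
| Section II, resonant | Whittle | loss $\Theta(\eta)$ |
| Section II, either case | timetable | loss $o(\eta)$ |

The channels interact because finding one of them good changes the value of what is known about the others. We isolate this effect as an explicit pairwise cost. It averages out for incommensurate periods. For commensurate periods it depends on relative phases, which can be steered at negligible cost but which the Whittle policy does not control.

## II. SYSTEM MODEL

There are $N\ge2$ independent channels. Each channel $i<N$ is *slow*: its state $S_i(t)\in\{0,1\}$ is a stationary Markov chain with
$$p^{(i)}_{01}=p_i=\eta a_i,\qquad 1-p^{(i)}_{11}=q_i=\eta b_i,\qquad a_i,b_i>0.$$
Sensing it in the good state $1$ gives an ACK, worth one unit, with probability $r_i=1-\epsilon_i$. Every other outcome is a NAK. Sensing errors are independent.

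Channel $N$ is memoryless and gives an ACK with probability $r_N$. It may equally represent the option of idling to save a sensing cost $r_N$. Throughout, we assume
$$1>r_1>r_2>\dots>r_N>0.$$
All parameters except $\eta$ are fixed, and $\eta\to0$.

Let $\omega_i$ be the belief that $S_i=1$, and let $z_i=\omega_i/(1-\omega_i)$. We drop channel subscripts when they are clear. Put
$$\mathcal T(\omega)=p+(1-p-q)\omega,\qquad M(z)=\frac{p+(1-q)z}{1-p+qz}.$$
The next value of $z$ is $M(z)$ without sensing, $M(\epsilon z)$ after a NAK, and $M(\infty)$ after an ACK. We write
$$h=\sqrt\eta,\quad x_i=z_i/h,\quad \Lambda=\ln(1/\eta),\quad \delta=\eta^{1/3},\quad \zeta=\eta^{1/8}.$$
By convention $S_N=\omega_N=1$ and $x_N=z_N=\infty$.

## III. PROBLEM FORMULATION

A policy chooses the sensed channel $A(t)$ from the observed history. For a horizon $T\ge\eta^{-2}$, let
$$\langle f\rangle=\frac1T\sum_{t<T}\mathbb E f(t).$$
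For an event $E$, write $\langle f;E\rangle=\langle f\mathbf 1_E\rangle$ and $\langle E\rangle=\langle\mathbf 1_E\rangle$. The throughput is $J=\langle r_AS_A\rangle$, and $J^*$ is its maximum over all policies.

The letter $C$ denotes positive constants depending only on the fixed parameters. All estimates are uniform in $T$, so they also apply to long-run averages.

Let $K=\min\{i:S_i=1\}$ be the best good channel. A *probe* is a slot with $A<K$. Maximizing $J$ is equivalent to minimizing the regret
$$\rho=\langle R\rangle,\qquad R=r_K-r_AS_A .$$
Since the $r_i$ are distinct and positive, $\langle A\ne K\rangle\le C\rho$.

Given the history, the channel states are independent with odds $z_i$. Hence, if $i<N$ and $f$ depends only on the history, the action and the states $S_{-i}$ of the other channels, then
$$\langle f;K=i\rangle=h\langle x_if;K>i\rangle. \tag{1}$$

## IV. TECHNICAL PRELIMINARY: WHITTLE INDEX AND PROBING PERIODS

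For one slow channel with subsidy $\nu$ and discount factor $\beta$, the value function is convex and satisfies
$$V(\omega)=\max\big\{\nu+\beta V(\mathcal T\omega),\ r\omega+\beta[r\omega V(1-q)+(1-r\omega)V(\Gamma\omega)]\big\}, \tag{2}$$
where $\Gamma\omega$ is the belief after a NAK. As in [1], $W_\beta(\omega)$ is the infimum of the subsidies for which the passive action is optimal. The index of channel $N$ is $r_N$.

A *Whittle policy* senses a channel of largest index, with any tie-breaking. It may use $W_\beta$ for any $\beta\in[1-\eta,1)$, or a limit of these indices as $\beta\to1$.

We compare the index with
$$\overline W_i(x)=\frac{r_i(1-\epsilon_i^2)x^2}{2a_i+(1-\epsilon_i^2)x^2},\qquad \overline W_N=r_N .$$
For $i<k\le N$, put
$$d_{ik}=r_i-r_k,\qquad \theta_{ik}=\sqrt{\frac{2a_ir_k}{d_{ik}(1-\epsilon_i^2)}},\qquad \tau_{ik}=\frac{(1-\epsilon_i)\theta_{ik}}{a_i}.$$
Then $\overline W_i(\theta_{ik})=r_k$. In the scaled time $ht$, the variable $x_i$ grows at speed about $a_i$, and a NAK multiplies it by $\epsilon_i$. The threshold $\theta_{ik}$ is the fixed point of $x\mapsto\epsilon_ix+a_i\tau_{ik}$. Thus $\tau_{ik}$ is the scaled probing period of channel $i$ while channel $k$ is in use.

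**Definition 1.** The system is *resonant at $k$* if, for some $i<j<k$, the ratio
$$\frac{\tau_{ik}}{\tau_{jk}}=\sqrt{\frac{a_j(r_j-r_k)(1+\epsilon_j)(1-\epsilon_i)}{a_i(r_i-r_k)(1+\epsilon_i)(1-\epsilon_j)}}$$
is rational. It is *resonant* if it is resonant at some $k\le N$.

**Definition 2.** A policy is *near-greedy* if it always satisfies $\overline W_A(x_A)\ge\max_i\overline W_i(x_i)-2\delta$.

## V. SUMMARY OF MAIN RESULTS

**Theorem 1.** In the model of Section II, let $J^W$ be the throughput of a Whittle policy.

1. If the system is not resonant, then $J^*-J^W=o(\eta)$.
2. If it is resonant, then $\eta/C\le J^*-J^W\le C\eta$ for all small $\eta$.

**Theorem 2.** In the same model, resonant or not, the timetable policy of Section VIII-B has throughput $J^*-o(\eta)$. It uses the indices $\overline W_i$, each changed by at most $\eta^{1/3}$.

*Example.* Take $N=3$, $\epsilon_1=1/5$, $\epsilon_2=1/2$ and $r_3=1/5$. Then $\tau_{13}/\tau_{23}=\sqrt{a_2/a_1}$. For any $b_1,b_2$, the Whittle policy loses $o(\eta)$ when $a_2/a_1$ is $2$, $3$ or $5$. It loses $\Theta(\eta)$ when $a_2/a_1=4$.

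## VI. FIXED POINT ANALYSIS OF A SINGLE CHANNEL

For $\nu>0$, let $\mathcal C_\nu$ consist of the continuous concave functions $f$ on $[0,\infty)$ such that
$$\frac{f(z)-f(\epsilon z)-\nu}{z}\quad\text{is nondecreasing.}$$
This class is convex, contains $0$, and grows with $\nu$. It is closed under adding affine functions and under locally uniform limits. Put $(\mathcal Mf)(z)=(1-p+qz)f(M(z))$. Derivatives are right derivatives.

**Lemma 1.** Let $f\in\mathcal C_\nu$.

1. Both $\mathcal Mf$ and $\min\{dz+f(z),\nu+f(\epsilon z)\}$ lie in $\mathcal C_\nu$, for every real $d$.
2. If $f'(\infty)$ is finite, then $f(z)-f(\epsilon z)-(1-\epsilon)zf'(\infty)\le\nu$.
3. If $f'(\infty)=0$, then $0\le f'(z)\le\nu/((1-\epsilon)z)$.

*Proof.* The function $m_f=f-zf'$ is nondecreasing. Membership in $\mathcal C_\nu$ amounts to $m_f(z)-m_f(\epsilon z)\le\nu$.

The function $\mathcal Mf$ is concave, being the perspective of $f$ along a line, and
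$$m_{\mathcal Mf}(z)=(1-p)m_f(M(z))+pf'(M(z)).$$
Since $M$ increases, $M(\epsilon z)\ge\epsilon M(z)$, and $f'$ is nonincreasing, we get $\mathcal Mf\in\mathcal C_\nu$.

Let $X$ be the minimum in part 1. Its first branch applies below some $z_*\in[0,\infty]$, and its second applies above. On the three intervals cut by $z_*$ and $z_*/\epsilon$, the function $X(z)-X(\epsilon z)-\nu$ equals, respectively,
$$(1-\epsilon)dz+f(z)-f(\epsilon z)-\nu,\qquad-\epsilon dz,\qquad f(\epsilon z)-f(\epsilon^2z)-\nu.$$
Each expression divided by $z$ is nondecreasing, and the pieces join continuously. This proves part 1.

Part 2 compares the defining quotient with its limit at infinity. For part 3, note that
$$f'(z)-f'(z/\epsilon)\le\frac{m_f(z/\epsilon)-m_f(z)}z\le\frac\nu z,$$
and sum over the points $z/\epsilon^n$. ∎

**Lemma 2.** Uniformly in $\omega\in(0,1)$ and $\beta\in[1-\eta,1)$, we have $|W_\beta(\omega)-\overline W(x)|\le Ch$. In particular, Whittle policies are near-greedy for small $\eta$.

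*Proof.* Let $B(z)=\beta(1+z)V(\mathcal T\omega)$ and $\Psi(z)=B(0)+zB'(\infty)-B(z)$. Then $\Psi$ is concave and nondecreasing, with $\Psi(0)=\Psi'(\infty)=0$.

Multiply (2) by $1+z$ and subtract it from $\nu+B(0)+(r+B'(\infty))z$. With $d=r-\nu$, the resulting function $X$ satisfies
$$X(z)=\min\{dz+\Psi(z),\ \nu+\Psi(\epsilon z)\},\qquad \Psi(z)=\beta[(\mathcal MX)(z)-c_0-c_1z], \tag{3}$$
where $c_0=(1-p)X(M(0))$ and $c_1=qX(M(\infty))$. The first branch is the passive action.

Sensing is strictly better if $\nu\le0$. It is strictly worse if $\nu\ge r$, because $V$ is then constant. So $\nu=W_\beta(\omega)$ lies in $(0,r)$ and makes both actions optimal at $z$. Fix this $\nu$.

Value iteration from $V=0$ and Lemma 1 give $X,\Psi\in\mathcal C_\nu$. Hence passivity is optimal below $z$, sensing is optimal above $z$, and $0\le X'(u)\le C/u$.

It follows that $X\le2c_0+C\Lambda$ on $[0,M(\infty)]$. For $u\le2$ we have $|\ln(M(u)/(u+p))|\le C\eta$, so (3) gives
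$$\Psi(u)=X(u+p)-c_0+O(\eta(c_0+\Lambda)).$$
Inserting this in $X(h)\le dh+\Psi(h)$ yields $c_0=O(h)$. Then $c_1=O(\eta\Lambda)$. Also, concavity and $X(0)=0$ give $X(M(u))\le C(1+u/h)$. Therefore
$$\Psi(u)=X(u+p)-c_0+O(\eta(1+u/h)).$$
Put $\Delta(u)=X(u+p)-X(u)$. For $u\le 2$, (3) now gives
$$\Delta(u)\ge c_0-du-O(\eta(1+u/h)), \tag{4}$$
with equality up to the same error when $u\le z$.

If $z>1$, apply the equality at $u=1/2$ and $u=1$, where $\Delta=O(\eta)$. This gives $d=O(h)$. Since $r-\overline W(x)=O(\eta)$, the claim follows.

If $z\le1$, put $e=\eta(1+x)$. Sensing is optimal at $z$ and $z+p$, so concavity gives
$$\epsilon\Delta(\epsilon z+p)-O(e)\le\Delta(z)\le\epsilon\Delta(\epsilon z)+O(e).$$
By (4), $c_0=d(1+\epsilon)z+O(e)$. For $u\le z$, the bounds $\Delta(u+p)\le pX'(u+p)\le\Delta(u)$ give $pX'(u+p)=c_0-du+O(e)$. Integrating,
$$\nu=dz+\Psi(z)-\Psi(\epsilon z)=(r-\nu)\frac{(1-\epsilon^2)x^2}{2a}+O(h(1+x^2)).$$
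Solving for $\nu$ proves the lemma. ∎

We next define explicit relative costs. For $i<k$, omit the subscripts $ik$, put $c=d(1+\epsilon)\theta$, and let
$$F(x)=\frac{cx-dx^2/2}{a}\quad(x\le\theta),\qquad F(x)=r_k+F(\epsilon x)\quad(x>\theta).$$
Values and derivatives match at $\theta$. Thus $F$ is increasing and concave, and $F'$ is Lipschitz. Moreover $aF'\le c$, $xF'\le C$ and $F\le C\ln(1+x)$. Direct calculation gives
$$U^1(x):=r_k+F(\epsilon x)-F(x)=r_k(1-x/\theta)_+^2, \tag{5}$$
$$U^0(x):=dx+aF'(x)-c\in\big[(1-\epsilon^2)d(x-\theta)_+,\ d(x-\theta)_+\big]. \tag{6}$$
These are the penalties for probing early and late. By (5), the function $z\mapsto F(z/h)$ belongs to $\mathcal C_{r_k}$.

## VII. DECOMPOSITION OF THE REGRET

### A. A Potential Function

Call a slow channel $i$ *awake* if $K\ge i$, and *asleep* otherwise. This depends only on $S_{-i}$. Let $Y_i=\min\{l>i:S_l=1\}$ and $\chi_{ik}(\omega)=(1-\omega)F_{ik}(x)$.

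Run the other channels from the state $s$, and let $\sigma\ge0$ be the first time at which $i$ is awake. Define
$$\Phi_i(\omega,s)=\mathbb E\,\chi_{i,Y_i(\sigma)}(\mathcal T^\sigma\omega).$$
Along any trajectory, $0\le\Phi_i(\omega_i,S_{-i})\le C\Lambda$. We compute its expected one-slot increment, given the history, the action and $S_{-i}$.

*Asleep.* Without sensing, the increment is zero by construction. With sensing, it is $-G$, where
$$G=(1-\omega)[f(z)-f(\epsilon z)-(1-\epsilon)zf'(\infty)],\qquad f(z)=(1+z)\Phi_i(\omega,s).$$
Here $f$ is a mixture of functions $\mathcal M^n(F_{ik}(\cdot/h))$, so $f\in\mathcal C_{r_{i+1}}$.

Also $\Phi_i(\cdot,s)$ is $C\Lambda$-Lipschitz. This follows from $|\chi'(\omega)|\le C(\Lambda+1/\omega)$ on $[p,1-q]$, from $\mathcal T^\sigma\omega\ge\min(1,\eta\sigma)/C$, and from $\mathbb P(\sigma=n)\le C\eta$.

Since $G$ is the Jensen gap of $\Phi_i(\cdot,s)$ under one observation, concavity, Lemma 1 and the Lipschitz bound give
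$$0\le G\le\min\{r_{i+1}(1-\omega),\ C\Lambda\omega\}. \tag{7}$$
From now on $G$ refers to the sensed channel, with $G=0$ if $A=N$.

*Awake.* Let $F=F_{iY_i}$. Put $u_i=\epsilon_ix_i$ if $A=i$, and $u_i=x_i$ otherwise. The derivative bounds on $F$ give
$$F(M(hu)/h)=F(u)+haF'(u)+O(\eta(1+hu)). \tag{8}$$
An ACK contributes $O(\eta\Lambda\omega_i)$, and $S_{-i}$ changes with probability $O(\eta)$. So the increment is
$$(1-\omega_i)\big[F(u_i)+ha_iF'(u_i)-F(x_i)\big]+\eta e_i. \tag{9}$$
Here $|e_i|\le C\Lambda$, and $e_i$ is a function of $(\eta,S_{-i},x_i,\mathbf 1_{A=i})$ that does not depend on the policy. Let $e$ be the sum of the $e_i$ over awake channels.

### B. An Identity for Every Policy

Fix a constant $L$ such that $L\ge2\theta_{ik}$ and $c_{ik}/L\le\frac12\min_l(r_l-r_{l+1})$ for all $i<k$. Write $\hat x=x\mathbf 1_{x\le L}$.

**Lemma 3.** Every policy satisfies
$$\rho=h\Big\langle\sum_{i<K}c_{iK}\Big\rangle+w+h\langle D_1+D_2+D_3\rangle+\eta\langle e\rangle+O(\Lambda/T). \tag{10}$$
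The nonnegative *waste* is
$$w=w'+\Big\langle\sum_{i<K}\big[U^1_{iK}(x_i)\mathbf 1_{A=i,\,x_K>L}+hU^0_{iK}(x_i)\mathbf 1_{A>i,\,x_i\le L}\big]\Big\rangle,$$
where $w'$ is within constant factors of $\langle A>K,\ x_K>L\rangle$. The remaining terms are
$$D_1=\sum_{i<K}(a_iF_{iK}'(u_i)-c_{iK})\mathbf 1_{A\le i},\qquad D_2=\sum_{i<j<K}\hat x_jU^1_{ij}(x_i)\mathbf 1_{A=i},$$
$$D_3=\sum_{i<K}\hat x_i(R-G^{(i)})\mathbf 1_{A>i},$$
where $G^{(i)}$ is $G$ evaluated with $S_i$ set to $1$.

*Proof.* Add the increments of all the $\Phi_i$ to $R$. By telescoping, this changes the average by $O(\Lambda/T)$. When (9) is averaged, the factor $(1-\omega_i)\mathbf 1_{K\ge i}$ becomes $\mathbf 1_{K>i}$.

Assign the regret $r_K$ of each probe to the probed channel. Apart from $hc_{iK}$ and $\eta e_i$, a channel $i<K$ then contributes
$$U^1_{iK}(x_i)\mathbf 1_{A=i}+h(a_iF'_{iK}(u_i)-c_{iK}). \tag{11}$$
There remains the term
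$$(r_K-r_AS_A-G)\mathbf 1_{A>K}. \tag{12}$$

The first term of (11) is part of $w$ when $x_K>L$. When $x_K\le L$, identity (1) turns it into $hD_2$. On $\{A\le i\}$, the second term of (11) gives $hD_1$.

On $\{A>i,\ x_i\le L\}$, that second term equals $hU^0_{iK}(x_i)-hd_{iK}x_i$. Its first part belongs to $w$. Its second part combines with (12) on $\{K=i,\ x_i\le L\}$, transformed by (1), to give $hD_3$.

On $\{A>i,\ x_i>L\}$, apply (1) in reverse to the second term of (11). It becomes a term in $[-\max_k c_{ik}/L,0]$ on $\{K=i\}$. Let $w'$ be the average of these terms plus (12) on $\{x_K>L\}$. There we may replace $S_A$ by $\omega_A$, and (7) gives $r_A\omega_A+G\le r_A$. The choice of $L$ yields the bounds on $w'$. ∎

The terms $D_1,D_2,D_3$ are bounded. On $\{A=K\}$ only the terms $G^{(i)}\le1-\omega_A$ survive, and (1) gives
$$\langle1-\omega_A;A=K\rangle=\langle\omega_A;A<K\rangle\le C\rho. \tag{13}$$
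Thus every policy satisfies the rough estimate
$$\rho=h\Big\langle\sum_{i<K}c_{iK}\Big\rangle+w+O(h\rho+\eta\Lambda). \tag{14}$$

### C. Efficient Policies Are Locally Periodic

Call a family of policies, indexed by $\eta$, *efficient* if $\rho=O(h)$ and $w=o(h)$.

Fix a large $H$ and a small $\gamma>0$. A *window* consists of $\lceil H/h\rceil$ consecutive slots placed uniformly at random within the horizon. It is *regular* if $S$ is constant on it and, for every $i<K$:

- $x_i\le\theta_{iK}+\gamma$ throughout;
- channel $i$ is probed only when $x_i\ge\theta_{iK}-\gamma$.

**Lemma 4.** For an efficient family, a window is irregular with probability $o(1)$. The expected number of probes in the window, counted only when it is irregular, is also $o(1)$. Moreover, $\ln(1+x_i)\mathbf 1_{K>i}$ is uniformly integrable under $\langle\cdot\rangle$.

*Proof.* By (1) and $w'=o(h)$,
$$\langle x_i;\,K>i,\ A>i,\ x_i>L\rangle=o(1).$$
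The event $A\le i<K$ has frequency $O(h)$, and $\ln(1+x_i)\le C\Lambda$. This proves uniform integrability. Together with (6), it also gives
$$\langle K>i,\ x_i>\theta_{iK}+\gamma/2\rangle=o(1).$$
Climbing from $\theta+\gamma/2$ to $\theta+\gamma$ takes at least $\gamma/(Ch)$ slots. By Markov's inequality, the probability that $S$ is constant and the first condition fails is $o(1)$.

The expected number of changes of $S$ in a window is $O(hH)$. The average of all the $U^1$ terms in (11) is at most $w+h\langle D_2\rangle=o(h)$. By (5), the expected number of probes below $\theta-\gamma$ is therefore $o(1)$. This proves the first claim.

Every other probe of $i$ lowers $\ln(1+x_i)$ by a constant, while a slot with $S_i=0$ raises it by at most $Ch$. Before the first change of $S$, there are at most $C(H+\ln(1+x_i))$ such probes, with $x_i$ taken at the start of the window. Each change of $S$ allows at most $C(H+\Lambda)$ more. Uniform integrability gives the second claim. ∎

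For bounded $x_i$, an unsensed slot adds $a_ih+O(\eta)$ to $x_i$. Hence, after its first probe in a regular window, $x_i$ follows a sawtooth from $\epsilon_i\theta_{iK}$ to $\theta_{iK}$ with scaled period $\tau_{iK}$. The error is $O(\gamma+h)$ per tooth. Below we take limits in the order $\eta\to0$, $\gamma\to0$, $H\to\infty$.

**Lemma 5.** Near-greedy policies are efficient and have $w=o(\eta)$. Optimal policies are efficient.

*Proof.* A near-greedy policy has $w'=0$, since $\overline W_i(L)>r_{i+1}$.

Consider the $U^0$ term of $w$. If $A\ge K$, then $x_i\le\theta_{iK}+C\delta$. Between probes of $i$ and changes of $S$, the variable $x_i$ spends $O(\delta/h)$ slots in $(\theta_{iK},\theta_{iK}+C\delta]$. Each such slot costs $O(h\delta)$, so their total contribution is $O(\delta^2(\rho+\eta))$. The slots with $i<A<K$ contribute at most
$$Ch\langle(x_i-\theta_{iK})_+;\ i<A<K,\ x_i\le L\rangle. \tag{15}$$

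For the $U^1$ term with $K=k$, let $v=(1-x_i/\theta_{ik})_+$. Probes with $v\le C\delta$ contribute $O(\delta^2\rho)$. For the others, near-greediness gives $r_k-\overline W_k(x_k)\ge v/C$. Hence $k<N$ and $v\le C/x_k^2$. By (1), they contribute at most
$$Ch\langle A=i,\ K>k,\ x_k>L\rangle. \tag{16}$$

Both (15) and (16) are $O(h\rho)$, and $\delta^2=o(h)$. So (14) gives $\rho=O(h)$ and $w=O(\eta)$. The family is thus efficient. Lemma 4 now shows that (15) and (16) are $o(\eta)$, so $w=o(\eta)$.

An optimal policy has no larger regret. Comparing (14) for the two policies shows that its waste is $O(\eta\Lambda)$. ∎

### D. The Interaction Term

Let $\kappa_{ijk}=U^1_{ij}(\theta_{ik})-d_{jk}$, and define
$$I=\sum_{i<j<K}\Big[d_{jK}\hat x_i\hat x_j+\frac1h\big(r_K\hat x_i\mathbf 1_{A=j}+\kappa_{ijK}\hat x_j\mathbf 1_{A=i}\big)\Big].$$

**Proposition 1.** There is a quantity $\rho_0(\eta)$, independent of the policy, such that every efficient family satisfies
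$$\rho=\rho_0(\eta)+w+\eta\langle I\rangle+o(\eta).$$

*Proof.* We examine the terms of (10). The first does not depend on the policy.

*The term $e_i$ on $\{K=i\}$.* Outside an event of frequency $O(h\Lambda^2)$, channel $i$ was good and sensed in each of the last $\lceil\Lambda^2\rceil$ slots, including the present one, and returned an ACK in one of the earlier ones. Its belief is then determined by its recent sensing errors. Since $|e_i|\le C\Lambda$, the average is independent of the policy up to $o(1)$.

*The term $e_i$ on $\{K>i\}$.* By (1), $\langle\omega_i;K>i\rangle=O(h)$. We may therefore discard the ACK contribution. By the Lipschitz bound, we may also evaluate at belief $0$ the potential acquired on falling asleep, which makes that part independent of the policy. Both steps cause an average error $O(h\Lambda)$.

The rest of $e_i$ is bounded by $C(1+\ln(1+x_i))$, by (8). For $A\ne i$, it converges uniformly on compact subsets of $(0,\theta_{iK})$ to a continuous function of $x_i$. Indeed, $F$ is quadratic there and
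$$M(hx)/h=x+ah+\eta(a-b)x+o(\eta).$$
By Lemma 4 and the sawtooth description, the limiting law of $x_i$ given $S$ is uniform on $(\epsilon_i\theta_{iK},\theta_{iK})$. Uniform integrability gives a policy-independent limit.

*The terms $D_1,D_2$.* By Lemma 4, only probes in regular windows matter. There channel $i$ is probed at asymptotic rate $h/\tau_{iK}$, with $x_i\to\theta_{iK}$. So the summand of $D_1$ belonging to the probed channel gives a policy-independent contribution.

For $A=i<j<K$, the summand of $D_1$ belonging to $j$ is $-d_{jK}x_j+O(\gamma)$, by (6). Together with $D_2$, this gives the $\kappa$ terms of $I$.

*The term $D_3$.* Put $\bar G=\min(1-\omega_A,C\Lambda\omega_A)$, which bounds every $G^{(i)}$. Lemma 4 shows that $\langle\bar G;A<K\rangle$ and $\langle\omega_A;A<K\rangle$ are $o(h)$. By (13), $\langle\bar G;A=K\rangle=o(h)$ and $\langle1-\omega_A\rangle=O(h)$. By (1),
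$$\langle\bar G;A>K\rangle\le Cw'+NhL\langle1-\omega_A\rangle=o(h).$$
So the terms $G^{(i)}$ are negligible.

It remains to treat $\hat x_iR\,\mathbf 1_{A>i}$. On $\{A=j<K\}$ it equals $r_K\hat x_i$, which gives the middle term of $I$. On $\{A=K\}$ it vanishes. On $\{A>K=j\}$, identity (1) shows that its average is
$$O(w')+h\langle\hat x_i\hat x_j(r_j-r_AS_A);\,A>j,\ K>j\rangle=h\langle d_{jK}\hat x_i\hat x_j;K>j\rangle+o(h),$$
because $\langle A\ne K\rangle=O(h)$. This gives the first term of $I$. ∎

## VIII. INTERACTION OF THE PERIODIC STRUCTURES

### A. Ideal Timetables

Fix $k$, and take a phase vector $\psi$ in the torus $\prod_{i<k}\mathbb R/\tau_{ik}\mathbb Z$. Its *timetable* probes channel $i$ at the scaled times $\psi_i+\tau_{ik}\mathbb Z$. Between probes, $x_i$ rises linearly from $\epsilon_i\theta_{ik}$ to $\theta_{ik}$.

Following the definition of $I$, charge each pair $i<j<k$:

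- $d_{jk}x_ix_j$ per unit time;
- $r_kx_i$ at each probe of $j$;
- $\kappa_{ijk}x_j$ at each probe of $i$.

Simultaneous probes are executed in the cheapest order. Let $Q_k(\psi)$ be the long-run cost per unit time, and let $Q_k^*=\inf Q_k$. For $k\le2$ these are zero. The *phase of a window* is the vector of scaled times from its start to the first probe of each channel $i<k$.

**Lemma 6.**

1. The function $Q_k$ is lower semicontinuous and invariant under a common time shift.
2. Without resonance at $k$, it is constant. With resonance at $k$, its set $Z_k$ of minimizers is compact and has measure zero.
3. Fix $\alpha>0$, take $H$ large, and then take $\gamma,\eta$ small. On a regular window with $K=k$, the average of $I$ is at least $Q_k(\psi)-\alpha$ for some $\psi$ within $\alpha$ of the window's phase. Without resonance at $k$, it is within $\alpha$ of $Q_k^*$.

*Proof.* A pair with an irrational period ratio has simultaneous probes at most once. By unique ergodicity of irrational rotations, its average cost converges uniformly in $\psi$ to a constant. Each class of mutually commensurate channels has a periodic timetable. Hence the average cost over $[0,H]$ converges to $Q_k$ uniformly in $\psi$.

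Within a class, a small change of $\psi$ can only split simultaneous probes and impose an order on them. This proves lower semicontinuity. Shift invariance is immediate.

Suppose that $\tau_{ik}=mg$ and $\tau_{jk}=ng$, with $m,n$ coprime integers. Let $v\ne0$ be the fractional part of $(\psi_j-\psi_i)/g$. Put $B_1(v)=v-\frac12$ and $B_2(v)=v^2-v+\frac16$, and let $\bar x_i$ be the time average of $x_i$.

The probes of $j$ meet $m$ equally spaced phases of $i$, so the mean of $x_i$ at these probes is $\bar x_i+a_igB_1(v)$. Likewise, the mean of $x_j$ at the probes of $i$ is $\bar x_j-a_jgB_1(v)$. Multiplying the Fourier series of the two sawteeth, as in Franel's classical integral, gives the time average
$$\overline{x_ix_j}=\bar x_i\bar x_j+\tfrac12a_ia_jg^2B_2(v).$$
Up to a constant, the pair therefore costs
$$\tfrac12d_{jk}a_ia_jg^2B_2(v)+g\Big(\frac{r_ka_i}{\tau_{jk}}-\frac{\kappa_{ijk}a_j}{\tau_{ik}}\Big)B_1(v). \tag{17}$$
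This is strictly convex on $0<v<1$. With the other phases fixed, $Q_k$ is thus strictly convex in $\psi_j$ on finitely many arcs that cover all but finitely many points. Each such circle meets $Z_k$ in a finite set. Fubini's theorem proves part 2.

For part 3, fix $H$ and take any sequence of regular windows with $\gamma,\eta\to0$. Along a subsequence, the phases converge to some $\psi$ and the order of the probes is constant. Up to a boundary error $O(1/H)$, the averages of $I$ converge to the cost of timetable $\psi$ on $[0,H]$, with simultaneous probes in some order. The uniform convergence above completes the proof. ∎

Lemmas 4 and 6 show that every efficient family satisfies
$$\langle Q_K^*\rangle-o(1)\le\langle I\rangle\le C, \tag{18}$$
with $\langle I\rangle=\langle Q_K^*\rangle+o(1)$ if the system is not resonant.

*Proof of Theorem 1(1) and of the upper bound in Theorem 1(2).* By Lemmas 2 and 5, a Whittle policy and an optimal policy are both efficient. The first has $w=o(\eta)$, and the second has $w\ge0$. Apply Proposition 1 and (18) to both. ∎

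### B. Locking the Phases

A *sojourn* is a maximal interval on which $S$ is constant. The next lemma holds conditionally on the path of $S$.

**Lemma 7.** Consider a near-greedy policy.

1. Suppose a slow channel returns an ACK at a stopping time and stays good for $n=O(1/\eta)$ more slots. The probability that $1/z$ exceeds $y$ during these slots is $O(\eta n/y)$.
2. In a sojourn of length $O(1/\eta)$ with $K=k<N$, with probability $1-o(1)$, every $\eta^{-3/4}$ consecutive slots contain an ACK on $k$.
3. On any part of a sojourn with $K=k$ and $z_k\ge\zeta$, channel $k$ is sensed within $C\Lambda$ slots. After that, there are at most $N$ probes in a row, and all other slots use $k$.

*Proof.* On a good channel, sensing preserves the mean of $1/z$ before the transition. Since $1/M(z)\le(1/z+q)/(1-q)$, the process $(1-q)^t/z(t)+q(n-t)$ is a nonnegative supermartingale. The maximal inequality gives part 1.

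When $K=k$ and $x_k>L$, the policy senses either $k$ or some $i<k$ with $x_i\ge1/C$. Each such probe lowers $\sum_{i<k}\ln(1+x_i)$ by a constant, so at most $C\Lambda$ occur in a row. An unsensed channel $k$ has $x_k>L$ after $C/h$ slots. Thus $k$ is sensed at least once every $C/h$ slots, and a union bound gives part 2.

If $z_k\ge\zeta$, then $\overline W_k=r_k-O(\eta^{3/4})$. Sensing $k$ requires $x_i\le\theta_{ik}+C\delta$ for all $i<k$, while probing $i$ requires $x_i\ge\theta_{ik}-C\delta$. Once $k$ has been sensed, a probed channel therefore falls to $\epsilon_i\theta_{ik}+O(\delta)$. It cannot be probed again for $1/(Ch)$ slots. This gives part 3. ∎

**The timetable policy.** For each $k$, fix a timetable minimizing $Q_k$. Assign its probe at scaled time $t$ to a slot $t/h+O(1)$, using distinct slots and preserving the order.

In each slot, let $\hat k=\min\{l:z_l\ge\zeta\}$. Give a channel $i<\hat k$ the index $\overline W_i+\delta$ if timetable $\hat k$ assigns this slot to $i$, and $\overline W_i-\delta$ otherwise. Give every other channel the index $\overline W_i$. Sense a channel of largest index.

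*Proof of Theorem 2.* The policy is near-greedy. Consider a sojourn of length $O(1/\eta)$ with $K=k$. By Lemma 7, with probability $1-o(1)$ we have $\hat k=k$, and at most $N$ probes in a row, after its first $2\eta^{-3/4}$ slots.

Fix $i<k$ and put $\delta_i=\delta/\overline W_i'(\theta_{ik})$. Since $h=o(\delta)$, the following hold up to errors $o(\delta)$. Channel $i$ is probed in an assigned slot exactly when $x_i\ge\theta_{ik}-\delta_i$. Otherwise it is probed on reaching $\theta_{ik}+\delta_i$.

Until an assigned slot is used, the probes are $\tau_{ik}+(1-\epsilon_i)\delta_i/a_i+o(\delta)$ apart in scaled time. Each is preceded by an interval of length $2\delta_i/a_i-o(\delta)$ in which an assigned slot would be used. This interval is longer than the drift per period. So an assigned slot is used within $O(1/\delta)$ periods, which is $O(\eta^{-5/6})$ slots.

At the next assigned slot, $|x_i-\theta_{ik}|\le\epsilon_i\delta_i+o(\delta)$, so that slot is used too. By induction, the channel follows its timetable for the rest of the sojourn.

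Sojourn lengths are geometric with means of order $1/\eta$. The optimal timetable is therefore followed exactly on a fraction $1-o(1)$ of windows. By Lemma 4, $\langle I\rangle=\langle Q_K^*\rangle+o(1)$. Proposition 1, Lemma 5 and (18) finish the proof. ∎

### C. The Whittle Policy at Resonance

*Proof of the lower bound in Theorem 1(2).* Suppose the system is resonant at $k$. We show that the Whittle policy spends a positive fraction of its time at phases away from $Z_k$.

Consider the following pattern of channel states. It starts with $K=k$. Channels $k-1,k-2,\dots,1$ turn good in that order. Channels $2,\dots,k-1$ then turn bad one at a time, and finally channel $1$ turns bad, at slot $t_0$. Nothing else changes, and every sojourn involved, including the first and last, lasts between $1/\eta$ and $2/\eta$ slots.

Such slots $t_0$ have frequency at least $\eta/C$. For $2\le l<k$, let $t_l$ be the time from the moment channel $l-1$ turns good until $t_0$. Given the pattern, $(\eta t_2,\dots,\eta t_{k-1})$ converges in law to a vector with a bounded, compactly supported density. By Lemma 7, the following hold with probability $1-o(1)$.

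- Channel $k$ has $z_k\ge\zeta$ from the end of the first sojourn onward.
- For $2\le l<k$, channel $l$ returns an ACK within $\eta^{-3/4}$ slots before $l-1$ turns good. Channel $l-1$ returns one within $\eta^{-3/4}$ slots afterwards. At that moment $\omega_l=1-o(1)$.
- From that moment until $t_0$, some channel better than $l$ has odds at least $\zeta$, so $l$ is not sensed.

Consequently,
$$\omega_l(t_0)=\frac{a_l+b_le^{-(a_l+b_l)\eta t_l}}{a_l+b_l}+o(1),\qquad 2\le l<k. \tag{19}$$
After its last ACK, channel $1$ is sensed in every slot until $z_1<\zeta$. Its first value below $\zeta$ thus depends only on $\eta$.

Channel $k$ is sensed at some slot $t_0+O(\Lambda)$. By then, each $x_i$ with $i<k$ is within $o(1)$ of $[\epsilon_i\theta_{ik},\theta_{ik}]$. While $h/C\le z_i\le C$, a slot without an ACK changes $\ln z_i$ modulo $\ln(1/\epsilon_i)$ by only $O(h)$. Moreover, on $[\epsilon\theta,\theta]$ the correspondence
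$$\ln x\bmod\ln(1/\epsilon)\ \longleftrightarrow\ (\theta-x)/a\bmod\tau$$
is a bi-Lipschitz map between circles. Up to $o(1)$, the resulting phase $\psi_1$ is therefore deterministic. By (19), $(\psi_2,\dots,\psi_{k-1})$ is within $o(1)$ of a vector whose density is bounded uniformly in $\eta$.

The $3\alpha$-neighborhood of the compact null set $Z_k$ has measure tending to zero with $\alpha$. By shift invariance, all its slices at fixed $\psi_1$ have the same measure. We can thus fix $\alpha>0$ such that, with probability at least $1/2$, the phase is at distance at least $3\alpha$ from $Z_k$.

By Lemmas 2 and 7, every later probe of $i$ in this sojourn occurs at $x_i=\theta_{ik}+O(h)$. Successive probes are therefore $\tau_{ik}/h+O(1)$ slots apart. Apart from a common time shift, the phase moves by at most $\alpha$ during the next $\alpha/(C\eta)$ slots.

Hence a fraction of all windows, bounded below independently of $\eta,\gamma,H$, is regular and has phase at distance at least $2\alpha$ from $Z_k$. By lower semicontinuity, $Q_k-Q_k^*$ has a positive lower bound at distance at least $\alpha$ from $Z_k$. Apply Lemma 6(3) with an arbitrarily small tolerance, and use Lemma 4. For small $\eta$, this gives
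$$\langle I\rangle\ge\langle Q_K^*\rangle+1/C.$$
The timetable policy has $\langle I\rangle=\langle Q_K^*\rangle+o(1)$ and $w=o(\eta)$. By Proposition 1, its throughput exceeds $J^W$ by at least $\eta/C$. ∎

## IX. CONCLUSION

For slow channels with distinct positive false alarm probabilities and a memoryless fallback, the Whittle policy is optimal up to $o(\eta)$ exactly when no two competing probing periods are commensurate. At a resonance, its loss comes from the phase cost (17), and locking the probes to a clock reduces the loss to $o(\eta)$.

The results are asymptotic for fixed parameters, and we give no rate for the $o(\eta)$ terms. Equal false alarm probabilities, systems without a fallback, and sensing several channels per slot are not covered.

## REFERENCES

[1] K. Wang, L. Chen, J. Yu, and M. Win. Opportunistic multichannel access with imperfect observation: A fixed point analysis on indexability and index-based policy. In *Proc. IEEE INFOCOM*, 2018.

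[2] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298, 1988.

[3] R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 27(3):637–648, 1990.

[4] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inf. Theory*, 56(11):5547–5567, 2010.

[5] K. Liu, Q. Zhao, and B. Krishnamachari. Dynamic multichannel access with imperfect channel state detection. *IEEE Trans. Signal Process.*, 58(5), 2010.

[6] K. Liu, R. Weber, and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812.

[7] S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 58(1), 2010.

[8] A. Slivkins and E. Upfal. Adapting to a changing environment: The Brownian restless bandits. In *Proc. COLT*, 2008.

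[9] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.*, 20, 2019.

[10] J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

[11] R. E. Barlow, L. C. Hunter, and F. Proschan. Optimum checking procedures. *J. SIAM*, 11(4), 1963.

[12] G. Gallego, D. Shaw, and D. Simchi-Levi. The complexity of the staggering problem, and other classical inventory problems. *Oper. Res. Lett.*, 12(1), 1992.
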